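# Sharp non-degeneracy thresholds for generalized Rayleigh-quotients: Applications to tensor approximation and subspace clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curtef, Dirr and Helmke proved that the generalized Rayleigh-quotient $\rho_A$ on a product of Grassmannians has only non-degenerate critical points when the Hermitian matrix $A$ is generic. We determine exactly for which ranks of $A$ this remains true, for every format and signature, over both $\mathbb R$ and $\mathbb C$. Below the threshold we compute the largest dimension of the critical manifolds that occur generically. In particular, for $r\ge3$, the rank-$(m,\dots,m)$ approximation problem for an $n\times\dots\times n$ tensor of order $r$ is generically non-degenerate if and only if $r(n-m)\le m^{r-1}$. Finally, we prove that fitting subspaces of dimensions $d_1,\dots,d_r$ to $L$ points in $n$-space is generically non-degenerate if and only if $L\ge\max\{n-1,\,d_1+\dots+d_r\}$.

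**Key words.** Grassmann manifold, generalized Rayleigh-quotient, Morse function, multilinear rank, subspace clustering

**AMS subject classifications.** 14M15, 15A69, 58K05, 65K10

## 1. Introduction

This paper is concerned with the critical points of a trace function that underlies (i) best low-rank approximation of tensors and (ii) subspace clustering.

The setting is the following. Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, let $1\le m_j<n_j$ for $j=1,\dots,r$, and put $M:=m_1\cdots m_r$ and $N:=n_1\cdots n_r$. The *generalized Rayleigh-quotient* of a Hermitian matrix $A\in\mathbb F^{N\times N}$ is

$$\rho_A(P_1,\dots,P_r):=\operatorname{tr}\big(A(P_1\otimes\dots\otimes P_r)\big),$$

where $P_j$ ranges over the orthogonal projectors of rank $m_j$ on $\mathbb F^{n_j}$. Curtef, Dirr and Helmke [5] showed that, for generic $A$, it is a *Morse function*, i.e. all its critical points are non-degenerate. Their Newton-like method converges locally quadratically at such points. They also observed that the theorem does not apply to (i) and (ii), where $A$ is confined to a thin set. We settle both cases.

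(i) In tensor approximation, $A$ has rank one. We treat every rank $k$ and prove that $\rho_A$ is generically a Morse function if and only if $k\ge k_*$. The integer $k_*$ is given by finitely many explicit inequalities, does not depend on the field or the signature, and satisfies

$$k_0\le k_*\le k_0+1,\qquad k_0:=\Big\lceil \frac1M\max\Big\{\sum_j m_j(n_j-m_j),\ \max_j m_j(n_j-1)\Big\}\Big\rceil. \tag{1.1}$$

Thus rank $1+\sum_j(n_j-1)$ always suffices, whereas the theorem of [5] concerns rank $\prod_jn_j$. For $k<k_*$, non-isolated critical points occur on a set of positive measure. Over $\mathbb C$ they occur for *every* semidefinite matrix of rank $k$.

(ii) In subspace clustering, $A=\sum_{l=1}^L(x_lx_l^\dagger)^{\otimes r}$, and one seeks subspaces of $\mathbb F^n$ of dimensions $d_j$. These matrices are special even among those of their rank, so a separate argument is needed. We prove that generic data give a Morse function if $L\ge\max\{n-1,\sum_jd_j\}$, and that no data do so for smaller $L$.

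Our approach to (i) is to sort the critical points by the multilinear rank of an associated core tensor. A dimension count predicts the size of each class. The main difficulty is to show that a class of largest predicted dimension is actually present. For this we adapt an idea from Schofield's work on general quiver representations [14], namely to bound a generic cokernel through the ranks of its elements. For (ii) we reduce the critical point equations to a logarithmic problem on a single Grassmannian. We control that problem with a lemma of Ax [1], in the form given by Rosenlicht [13].

For tensor approximation, Friedland and Ottaviani [6] proved generic uniqueness of the best approximation and counted singular vector tuples. Hu and Li [8] and Hu [7] proved that these tuples, which correspond to $m_1=\dots=m_r=1$, are generically non-degenerate. Hu and Ye [9] gave sufficient conditions under which the critical points of a generic least squares problem avoid singular strata. Chen, Xu and Ye [3] determined, for equal $m_j$ and equal $n_j$ over algebraically closed fields, when every multilinear map vanishes on a product of subspaces. In our terms this is the existence of critical points with zero core.

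No novelty is claimed for the non-degeneracy of critical points whose core has *full* multilinear rank. For tensor approximation it follows from the classical theorem on distance functions [11, Theorem 6.6]. To our recollection, a fixed-rank statement of this kind also appears in the journal version of [5] and in the thesis [4], although we could not check those texts. The clustering objective comes from generalized principal component analysis [15, 12]. We know of no earlier generic non-degeneracy theorem for it when $r\ge2$.

Section 2 collects the geometric and algebraic tools. Section 3 describes the critical set for matrices of fixed rank and establishes the threshold. Section 4 treats the two applications. Two proofs are deferred to the Appendix.

## 2. Preliminaries

### 2.1. Products of Grassmannians

Let $\mathcal G$ be the manifold of tuples $P=(P_1,\dots,P_r)$ as above, with the metric $\sum_j\operatorname{tr}(\xi_j\eta_j)$. We write

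$$\mathbf P:=P_1\otimes\dots\otimes P_r,\qquad c_j:=n_j-m_j,\qquad \beta:=\dim_{\mathbb R}\mathbb F.$$

Dimensions of manifolds and semialgebraic sets are real, and $\dim_{\mathbb F}$ denotes linear dimension over $\mathbb F$. For the dimension theory of semialgebraic sets we refer to [2].

Let $U_j$ and $V_j$ be the range and the kernel of $P_j$. A tangent vector $\xi$ at $P$ is identified with a tuple $Z$ of linear maps $Z_j:V_j\to U_j$. With respect to $U_j\oplus V_j$,

$$\xi_j=\begin{bmatrix}0&Z_j\\ Z_j^\dagger&0\end{bmatrix},\qquad \Omega_j:=\begin{bmatrix}0&-Z_j\\ Z_j^\dagger&0\end{bmatrix}, \tag{2.1}$$

and the geodesic in direction $\xi$ is $P_j(t)=e^{t\Omega_j}P_je^{-t\Omega_j}$. The Riemannian Hessian of the function under consideration is denoted by $\mathbf H$.

A property is *generic* if it holds outside a set of measure zero. Since $\mathcal G$ is compact, being a Morse function is an open condition on the parameters. So whenever it is generic, it holds on an open and dense set, as in [5].

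### 2.2. Derivations and free parameters

We call a tuple of numbers, vectors or matrices *free* if its real coordinates are algebraically independent over $\mathbb Q$. Almost every tuple is free.

A derivation of a field is an additive map of the field to itself that obeys the product rule. We use the following facts about subfields of $\mathbb R$, see [10, Chapter VIII, §5]. A derivation extends to any larger field. Its values on algebraically independent elements can be prescribed. An element is algebraic over a subfield $\mathbb K$ if and only if it is annihilated by all derivations that vanish on $\mathbb K$.

**Lemma 2.1** ([1], [13, Proposition 4]). *Let $\mathbb K\subset\mathbb R$ be a field, let $\kappa_1,\dots,\kappa_h\in\mathbb K$ be linearly independent over $\mathbb Q$, and let $u_1,\dots,u_h\in\mathbb R\setminus\{0\}$. If $\sum_i\kappa_i\,\delta u_i/u_i=0$ for every derivation $\delta$ of $\mathbb R$ vanishing on $\mathbb K$, then every $u_i$ is algebraic over $\mathbb K$.*

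A derivation $\delta$ of $\mathbb R$ acts on matrices through their real coordinates. Applying it to $P_j=P_j^\dagger=P_j^2$ shows that $\delta P_j$ is Hermitian and equals $P_j\,\delta P_j+\delta P_j\,P_j$. Hence $\delta P$ is tangent to $\mathcal G$ at $P$. This gives an algebraic form of the transversality argument.

**Lemma 2.2.** *Let $g_a$ be a smooth family of functions on an open subset of $\mathcal G$. Assume that its Riemannian gradient $G(a,P)$ is a rational function over $\mathbb Q$ of the real coordinates of $(a,P)$, regular at the point considered. If $a$ is free, $P$ is a critical point of $g_a$ and $\xi\in\ker\mathbf H$, then*

$$\frac{\partial}{\partial a_i}\big(\mathrm dg_a(P)\,\xi\big)=0\qquad\text{for all } i.$$

*Proof.* Choose a derivation $\delta$ with $\delta a_i=1$ and $\delta a_l=0$ for $l\ne i$. Apply it to $G(a,P)=0$ and take the inner product with $\xi$. The chain rule gives $\langle\partial G/\partial a_i,\xi\rangle+\langle\mathbf H\,\delta P,\xi\rangle=0$. The second term vanishes because $\mathbf H$ is self-adjoint. ∎

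## 3. The generalized Rayleigh-quotient of a matrix of fixed rank

Fix $1\le k\le N$ and a diagonal $k\times k$ matrix $J$ with entries $\pm1$. The Hermitian matrices of rank $k$ with the signature of $J$ form a manifold $\mathcal H_J$. The map

$$T\mapsto A=TJT^\dagger$$

is a surjective submersion from the matrices $T\in\mathbb F^{N\times k}$ of rank $k$ onto $\mathcal H_J$. It therefore suffices to prove genericity statements for $T$, which we regard as an $n_1\times\dots\times n_r\times k$ tensor.

### 3.1. Types of critical points

The *core* of $T$ at $P$ is

$$S:=\mathbf PT\in\mathcal U:=U_1\otimes\dots\otimes U_r\otimes\mathbb F^k.$$

Let $S_{(j)}$ be its mode-$j$ unfolding, a matrix of size $m_j\times kM/m_j$. Let $Q_j\subset U_j$ be the column space of $S_{(j)}$, and let $E_j$ be the orthogonal complement of $Q_j$ in $U_j$. We use orthonormal bases adapted to $Q_j\oplus E_j\oplus V_j$, and set

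$$s_j:=\dim_{\mathbb F}Q_j,\qquad h_j:=m_j-s_j,\qquad \mathcal Q:=Q_1\otimes\dots\otimes Q_r\otimes\mathbb F^k.$$

Then $S\in\mathcal Q$. We call $s=(s_1,\dots,s_r)$ the *type* of $P$. It depends only on $A$ and $P$, because the matrices $\mathbf PT$ and $\mathbf PA$ have the same range. Every type is *$k$-admissible*, meaning that

$$0\le s_j\le m_j\quad\text{and}\quad s_j\le k\prod_{i\ne j}s_i\qquad\text{for all } j.$$

The results of this section are expressed through the integers

$$e_k(s):=\sum_{j=1}^r(m_j-s_j)(n_j-m_j+s_j)-k\Big(M-\prod_{j=1}^rs_j\Big),\qquad \nu_k:=\max_{s\ k\text{-admissible}}e_k(s). \tag{3.1}$$

Let $B_j$ be the mode-$j$ unfolding of the component of $T$ in $U_1\otimes\dots\otimes V_j\otimes\dots\otimes U_r\otimes\mathbb F^k$. We write $Z_j\bullet B_j$ for the element of $\mathcal U$ whose mode-$j$ unfolding is $Z_jB_j$. On an unfolding, $J$ acts through the last tensor index.

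Moving $P$ along a geodesic is equivalent to keeping $P$ fixed and replacing $T$ by $(e^{-t\Omega_1}\otimes\dots\otimes e^{-t\Omega_r})T$. The resulting derivatives at $t=0$ are

$$\dot S=\sum_jZ_j\bullet B_j,\qquad \dot B_j=-Z_j^\dagger S_{(j)}+\sum_{i\ne j}R_{ij}(Z_i). \tag{3.2}$$

Here $R_{ij}(Z_i)$ is obtained by applying $Z_i$ in mode $i$ to the component of $T$ that has factors $V_i,V_j$ in modes $i,j$ and factors $U_l$ in the other modes.

Since $\rho_A(P)=\operatorname{tr}(S_{(j)}JS_{(j)}^\dagger)$ for each $j$, we have $\mathrm d\rho_A(P)Z=2\sum_j\operatorname{Re}\operatorname{tr}(Z_jB_jJS_{(j)}^\dagger)$. Thus $P$ is critical if and only if

$$B_jJS_{(j)}^\dagger=0\qquad\text{for all } j. \tag{3.3}$$

At a critical point, $Z\in\ker\mathbf H$ if and only if

$$\dot B_jJS_{(j)}^\dagger+B_jJ\dot S_{(j)}^\dagger=0\qquad\text{for all } j. \tag{3.4}$$

Condition (3.3) says that the rows of $B_j$ lie in

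$$W_j:=\{y\mid yJS_{(j)}^\dagger=0\},$$

a space of row vectors of codimension $s_j$. For $\Lambda\in\mathcal U$, let $\Lambda_j$ consist of the $h_j$ rows of $\Lambda_{(j)}$ that belong to $E_j$. Define

$$\mathcal Z:=\bigoplus_j\operatorname{Hom}(V_j,E_j),\qquad \mathcal N_S:=\{\Lambda\in\mathcal U\mid \Lambda\perp\mathcal Q,\ \text{the rows of each }\Lambda_j\text{ lie in }W_j\}.$$

**Lemma 3.1.** *Let $P$ be a critical point of type $s$.*

(i) *The formula $\Gamma Z:=\sum_jZ_j\bullet B_j$ defines a linear map $\Gamma:\mathcal Z\to\mathcal N_S$, and $\dim_{\mathbb F}\mathcal Z-\dim_{\mathbb F}\mathcal N_S=e_k(s)$.*

(ii) *One has $\ker\Gamma\subset\ker\mathbf H$, with equality if $T$ is free.*

*Proof.* (i) The condition on $\Lambda_j$ involves only the component of $\Lambda$ in $Q_1\otimes\dots\otimes E_j\otimes\dots\otimes Q_r\otimes\mathbb F^k$, and imposes $h_js_j$ independent equations on it. Therefore

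$$\dim_{\mathbb F}\mathcal N_S=k\Big(M-\prod_js_j\Big)-\sum_jh_js_j, \tag{3.5}$$

while $\dim_{\mathbb F}\mathcal Z=\sum_jh_jc_j$. The tensor $Z_j\bullet B_j$ satisfies the $j$th row condition by (3.3). Its $j$th mode lies in $E_j$, so it is orthogonal to $\mathcal Q$ and satisfies the other row conditions as well.

(ii) Let $Z\in\ker\Gamma$. Then $\dot S=0$ and $Z_j^\dagger S_{(j)}=0$. The $i$th mode of $R_{ij}(Z_i)$ lies in $E_i$, whereas that of $S$ lies in $Q_i$. Hence $R_{ij}(Z_i)JS_{(j)}^\dagger=0$, and (3.4) holds.

Conversely, let $T$ be free and $Z\in\ker\mathbf H$. Put $\dot{\mathbf P}:=\sum_jP_1\otimes\dots\otimes\xi_j\otimes\dots\otimes P_r$. The gradient of $\operatorname{tr}(T^\dagger\dot{\mathbf P}TJ)$ with respect to $T$ is $2\dot{\mathbf P}TJ$, so Lemma 2.2 yields $\dot{\mathbf P}T=0$. The components of this equation are

$$Z_j^\dagger S_{(j)}=0\quad\text{for all } j,\qquad \sum_jZ_j\bullet B_j=0.$$

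They say that $Z\in\mathcal Z$ and $\Gamma Z=0$. ∎

Let $\mathcal M_s\subset\mathcal U$ be the set of cores of an admissible type $s$. For fixed subspaces $Q_j$ of dimensions $s_j$, each condition $\operatorname{rank}S_{(j)}=s_j$ defines a nonempty Zariski open subset of $\mathcal Q$. Conversely, the $Q_j$ depend smoothly on $S\in\mathcal M_s$. So $\mathcal M_s$ is a submanifold of dimension $\beta(\sum_js_jh_j+k\prod_js_j)$, with

$$\mathrm T_S\mathcal M_s=\mathcal Q\oplus\bigoplus_j\{Y_j\bullet S_{(j)}\mid Y_j\in\operatorname{Hom}(Q_j,E_j)\}. \tag{3.6}$$

**Lemma 3.2.** *Let $s$ be $k$-admissible. The set $\mathcal I_s$ of pairs $(T,P)\in\mathbb F^{N\times k}\times\mathcal G$ such that $P$ is critical of type $s$ is a manifold of dimension $\beta(Nk+e_k(s))$. A vector $(0,Z)$ is tangent to $\mathcal I_s$ if and only if $\dot S\in\mathrm T_S\mathcal M_s$ and (3.4) holds.*

*Proof.* Near a given $P$, express $T$ in the frames $e^{\Omega_j}$. Then $\mathcal I_s$ becomes a product of three factors: an open subset of $\mathcal G$, the space of components of $T$ other than $S,B_1,\dots,B_r$, and the vector bundle over $\mathcal M_s$ defined by (3.3). The equations (3.3) have constant rank $\sum_jc_js_j$ in the variables $B_j$. Hence the dimension is $\beta$ times

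$$\sum_jm_jc_j+Nk-\Big(kM-k\prod_js_j-\sum_js_jh_j\Big)-\sum_jc_js_j=Nk+e_k(s).$$

Tangent vectors to the bundle satisfy (3.4). For each $\dot S\in\mathrm T_S\mathcal M_s$, the solutions $(\dot B_j)$ of (3.4) form a single translate of the fibre, so all of them are tangent. ∎

**Theorem 3.3.** *For generic $A\in\mathcal H_J$, the set $C_s$ of critical points of type $s$ is either empty or a compact manifold of dimension $\beta e_k(s)$. At each of its points, $\ker\mathbf H=\mathrm T_PC_s$.*

*Proof.* By Sard's theorem, almost every $T$ is free and is a regular value of all projections $\pi_s:\mathcal I_s\to\mathbb F^{N\times k}$. Then $C_s$ is empty or a manifold of the stated dimension, and its tangent space consists of those $Z$ for which $(0,Z)$ is tangent to $\mathcal I_s$. By Lemma 3.1, every $Z\in\ker\mathbf H$ has $\dot S=0$. Lemma 3.2 now gives $\mathrm T_PC_s=\ker\mathbf H$.

By the implicit function theorem, the critical set near $P$ lies in a manifold of dimension $\dim\ker\mathbf H$. It therefore coincides with $C_s$ near $P$. Thus the sets $C_s$ partition the compact critical set into relatively open subsets, and each of them is compact. ∎

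**Corollary 3.4.** *Let $J=I$ and let $m=(m_1,\dots,m_r)$ be $k$-admissible. For generic $A\in\mathcal H_J$, the Hessian has a positive eigenvalue at every critical point of type $s\ne m$. In particular, every local maximizer has type $m$ and is non-degenerate.*

*Proof.* By Lemma 3.1 and Theorem 3.3, $\dim_{\mathbb F}\ker\Gamma=e_k(s)$, so $\Gamma$ is onto. Since $\mathcal M_m$ is dense in $\mathcal U$, the manifold $\mathcal M_s$ has positive codimension. By (3.5) this means $\mathcal N_S\neq0$.

Choose $Z\in\mathcal Z$ with $\Gamma Z\ne0$. Each $\Omega_j$ vanishes on $Q_j$, so the $\mathcal Q$-component of the core is constant along the geodesic. Consequently

$$\rho_A(P(t))=\|S\|^2+t^2\|\Gamma Z\|^2+O(t^3).$$

The last assertion follows from $e_k(m)=0$. ∎

### 3.2. The rank threshold

Theorem 3.3 does not say which sets $C_s$ are nonempty. We call a $k$-admissible type $s$ *saturated* if $e_k(s')\le e_k(s)$ for all $k$-admissible $s'$ with $s'\ge s$ componentwise. Every maximizer in (3.1) is saturated. The next lemma is the key to the existence of critical points of such types.

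**Lemma 3.5.** *Let $s$ be saturated and $S\in\mathcal M_s$. Then there are matrices $B_j$, each having $c_j$ rows taken from $W_j$, for which $\Gamma:\mathcal Z\to\mathcal N_S$ is onto.*

*Proof.* Let $\mathcal B$ be the vector space of all such tuples $B=(B_j)$. The map $\Gamma$ fails to be onto exactly when some nonzero $\Lambda\in\mathcal N_S$ is orthogonal to its image, that is, when

$$B_j\Lambda_j^\dagger=0\qquad\text{for all } j. \tag{3.7}$$

For $u=(u_1,\dots,u_r)$, let $\mathcal X_u$ be the semialgebraic set of pairs $(\Lambda,B)\in(\mathcal N_S\setminus\{0\})\times\mathcal B$ that satisfy (3.7) and $\operatorname{rank}\Lambda_j=u_j$ for all $j$. Suppose that it is nonempty. If $E_j'\subset E_j$ is the column space of $\Lambda_j$, then

$$\Lambda\in(Q_1\oplus E_1')\otimes\dots\otimes(Q_r\oplus E_r')\otimes\mathbb F^k. \tag{3.8}$$

We first show that $s+u$ is admissible. The rows of $\Lambda_j$ and of $S_{(j)}$ lie in the $J$-invariant space $\bigotimes_{i\ne j}(Q_i\oplus E_i')\otimes\mathbb F^k$. Within this space, $W_j$ cuts out a subspace of codimension $s_j$, which contains the rows of $\Lambda_j$. Hence $u_j\le k\prod_{i\ne j}(s_i+u_i)-s_j$. Also $u_j\le h_j$.

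Next we count parameters over $\mathbb F$. The spaces $E'_j$ depend on $\sum_ju_j(h_j-u_j)$ parameters. For fixed $E_j'$, the count leading to (3.5) shows that the elements of $\mathcal N_S$ satisfying (3.8) form a space of dimension

$$k\Big(\prod_j(s_j+u_j)-\prod_js_j\Big)-\sum_ju_js_j.$$

For fixed $\Lambda$, the equations (3.7) impose exactly $\sum_ju_jc_j$ independent conditions on $\mathcal B$, because the rows of $\Lambda_j$ belong to $W_j$. Altogether,

$$\begin{aligned}\dim\mathcal X_u-\dim\mathcal B&\le\beta\Big[\sum_ju_j(h_j-u_j-s_j-c_j)+k\Big(\prod_j(s_j+u_j)-\prod_js_j\Big)\Big]\\&=\beta\big(e_k(s+u)-e_k(s)\big)\le0.\end{aligned}$$

Every nonempty fibre of $\mathcal X_u\to\mathcal B$ has positive dimension, since $\Lambda$ can be rescaled. So the image of $\mathcal X_u$ has smaller dimension than $\mathcal B$. Any $B$ outside these finitely many images has the required property. ∎

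We can now state the main result.

**Theorem 3.6.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, let $1\le k\le N$, and let the signature $J$ be arbitrary.*

(i) *For generic $A\in\mathcal H_J$, one has $\dim\ker\mathbf H\le\beta\nu_k$ at every critical point of $\rho_A$.*

(ii) *For every saturated type $s$, there is a nonempty open subset of $\mathcal H_J$ on which, generically, $C_s$ is a nonempty manifold of dimension $\beta e_k(s)$. In particular, the bound in* (i) *is attained on a set of positive measure.*

(iii) *If $\mathbb F=\mathbb C$, then for every semidefinite $A$ of rank at most $k$, the critical set of $\rho_A$ has dimension at least $2\nu_k$.*

*Consequently, $\rho_A$ is a Morse function for generic $A\in\mathcal H_J$ if and only if $\nu_k=0$.*

*Proof.* Part (i) is contained in Theorem 3.3, and part (iii) is proved in the Appendix.

For (ii), fix $P$ and subspaces $Q_j\subset U_j$ of dimensions $s_j$. Choose $S\in\mathcal Q$ such that every $G_j:=S_{(j)}JS_{(j)}^\dagger$ is invertible on $Q_j$. For a single $j$ this is possible by admissibility, taking distinct coordinate vectors as the $s_j$ nonzero rows. The determinants are thus nonzero real polynomials on $\mathcal Q$, so one $S$ works for all $j$. This $S$ has type $s$. An element of (3.6) that lies in $\mathcal N_S$ has zero $\mathcal Q$-component and satisfies $Y_jG_j=0$. Therefore

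$$\mathrm T_S\mathcal M_s\cap\mathcal N_S=0. \tag{3.9}$$

Take $B$ and $\Gamma$ from Lemma 3.5. For $\varepsilon>0$, let $T_\varepsilon$ have the components $S,\varepsilon B_1,\dots,\varepsilon B_r$, and let all its other components be zero. Then $(T_\varepsilon,P)\in\mathcal I_s$. We claim that $\pi_s$ is a submersion at this point when $\varepsilon$ is small.

Let $(0,Z)$ be tangent to $\mathcal I_s$ there. Split $Z_j=Z_j'+Z_j''$ into maps with values in $Q_j$ and in $E_j$. By Lemma 3.2 and (3.2),

$$\dot S=\varepsilon\Big(\Gamma Z''+\sum_jZ_j'\bullet B_j\Big)\in\mathrm T_S\mathcal M_s,\qquad (Z_j')^\dagger G_j=\varepsilon B_jJ\dot S_{(j)}^\dagger.$$

Since $\Gamma Z''\in\mathcal N_S$, the first relation and (3.9) give $\|\dot S\|\le C\varepsilon\|Z'\|$. The second then gives $\|Z'\|\le C'\varepsilon^2\|Z'\|$. The constants do not depend on $\varepsilon$ or $Z$. For small $\varepsilon$ we obtain $Z'=0$, then $\dot S=0$, and finally $Z\in\ker\Gamma$.

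Because $\Gamma$ is onto, the kernel of $\mathrm d\pi_s$ has dimension at most $\beta e_k(s)=\dim\mathcal I_s-\beta Nk$. This proves the claim. The image of $\pi_s$ therefore contains a nonempty open set of matrices $T$ of rank $k$, and (ii) follows from Theorem 3.3. ∎

It remains to understand the arithmetic condition $\nu_k=0$. The proof of the following proposition is given in the Appendix.

**Proposition 3.7.** *The sequence $(\nu_k)_{k\ge1}$ is nonnegative and nonincreasing. The least $k_*$ with $\nu_{k_*}=0$ satisfies (1.1). If all $m_j=m$ and all $n_j=n$, then*

$$k_*=\Big\lceil\frac{r(n-m)}{m^{r-1}}\Big\rceil\quad\text{for } r\ge3,\qquad k_*=\max\Big\{2,\Big\lceil\frac{2(n-m)}m\Big\rceil\Big\}\quad\text{for } r=2.$$

Both values in (1.1) occur. For example, $k_*=k_0$ when $m=1$, whereas $r=2$ and $n=m+1\ge3$ give $k_0=1$ and $k_*=2$. Since $k_0\le\sum_j(n_j-1)\le N-1$, we always have $k_*\le N$. The genericity theorem of [5] is thus the case $k=N$.

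**Remark 3.8.** Part (iii) of Theorem 3.6 fails over $\mathbb R$. For $r=2$, $m=1$ and $n=4$ we have $k_*=6$. Take $k=4$ and let $T$ be near the multiplication tensor of the quaternions. Then the core never vanishes, so every critical point has type $(1,1)$. By Theorem 3.3, almost every such $T$ gives a Morse function.

## 4. Applications

### 4.1. Best multilinear rank approximation

Approximating a tensor $T$ by one of multilinear rank at most $(m_1,\dots,m_r)$ amounts to maximizing $\rho_A$ with $A=\operatorname{vec}(T)\operatorname{vec}(T)^\dagger$, see [5]. This is the case $k=1$ of Section 3.

**Corollary 4.1.** *The objective of best multilinear rank approximation is a Morse function for a generic real or complex tensor if and only if $\nu_1=0$. For $n\times\dots\times n$ tensors of order $r\ge3$ and rank $(m,\dots,m)$, this holds if and only if*

$$r(n-m)\le m^{r-1}.$$

*If $\nu_1>0$, every complex tensor has infinitely many critical points.*

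The cubical inequality matches the bound for the existence of zero cores in [3, Theorem 1.4]. Degeneracy is not, however, confined to zero cores.

**Example 4.2.** One experiment in [5] approximates a $100\times100\times100$ tensor with rank $(5,5,5)$. Here $k_*=12$, so rank one is far below the threshold. The type $s=(4,5,5)$ is saturated, with $e_1(s)=99-25=74$. Hence a set of real tensors of positive measure has a $74$-dimensional manifold of critical points on which $\rho_A>0$. By Corollary 3.4, the local maximizers are nevertheless generically non-degenerate.

### 4.2. Subspace clustering

Let all $n_j=n$, and let $d_j:=n-m_j$ be the dimension of the unknown subspace $\ker P_j$. For data $X=(x_1,\dots,x_L)\in\mathbb F^{n\times L}$ and $A=\sum_l(x_lx_l^\dagger)^{\otimes r}$, the generalized Rayleigh-quotient is

$$f_X(P)=\sum_{l=1}^L\varphi_l(P),\qquad\varphi_l(P):=\prod_{j=1}^r\|P_jx_l\|^2.$$

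Its critical point equations lead to the following function of a *single* projector $\Pi$ of fixed rank:

$$\psi_{X,\lambda}(\Pi):=\sum_l\lambda_l\log\|\Pi x_l\|^2.$$

It is defined where all $\Pi x_l\ne0$. The weights $\lambda_l$ will depend on the critical point, so it is essential that the next lemma allows arbitrary positive weights.

**Lemma 4.3.** *Let $X$ be free, let $\lambda_1,\dots,\lambda_L>0$, and let $\Pi$ be a critical point of $\psi_{X,\lambda}$. Then the real coordinates of all vectors $\Pi x_l$ are algebraic over the field $\mathbb K$ generated by $\lambda$ and the real coordinates of $X$.*

*Proof.* Put $q_l:=x_l^\dagger\Pi x_l$ and $y_l:=\Pi x_l/q_l$. For any derivation $\delta$ of $\mathbb R$, the matrix $\delta\Pi$ is a tangent vector. Criticality gives $\sum_l\lambda_l\,x_l^\dagger(\delta\Pi)x_l/q_l=0$, and hence

$$\sum_l\lambda_l\frac{\delta q_l}{q_l}=2\sum_l\lambda_l\operatorname{Re}(y_l^\dagger\,\delta x_l).$$

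Let $\kappa_1,\dots,\kappa_h\in\mathbb K$ be a basis of the abelian group generated by the $\lambda_l$. Write $\lambda_l=\sum_iz_{il}\kappa_i$ with integers $z_{il}$, and put $u_i:=\prod_lq_l^{z_{il}}$. The identity becomes

$$\sum_i\kappa_i\frac{\delta u_i}{u_i}=2\sum_l\lambda_l\operatorname{Re}(y_l^\dagger\,\delta x_l). \tag{4.1}$$

If $\delta$ vanishes on $\mathbb K$, the right-hand side is zero. By Lemma 2.1, every $u_i$ is algebraic over $\mathbb K$.

Now fix one real coordinate of one vector $x_l$. Since $X$ is free, partial differentiation with respect to this coordinate is a derivation of $\mathbb Q(X)$. Extend it first to $\mathbb K$ and then to $\mathbb R$. The resulting derivation satisfies $\delta\mathbb K\subset\mathbb K$. Applying it to the minimal polynomial equation of $u_i$ shows that $\delta u_i\in\mathbb K(u_i)$.

For this $\delta$, the left-hand side of (4.1) is therefore algebraic over $\mathbb K$. The right-hand side is $2\lambda_l$ times the chosen coordinate of $y_l$. Thus $y_l$ is algebraic over $\mathbb K$, and so is $\Pi x_l=y_l/\|y_l\|^2$. ∎

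**Theorem 4.4.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $L_*:=\max\{n-1,\ d_1+\dots+d_r\}$.*

(i) *For every $L$ and generic $X$, the following holds at each critical point with $f_X(P)>0$. No data point lies in any of the spaces $\ker P_j$, and*

$$\ker\mathbf H=\{\xi\mid\xi_jx_l=0\text{ for all } j,l\}.$$

(ii) *If $L\ge L_*$, then $f_X$ is a Morse function for generic $X$.*

(iii) *If $L<L_*$, then $f_X$ has a non-isolated critical point for every $X$.*

*Proof.* (i) Consider $f:=\sum_lw_l\varphi_l$, where $w_l>0$ and $(X,w)$ is free. This is the objective for the data $w_l^{1/(2r)}x_l$. By Fubini's theorem it suffices to prove the assertion for such $f$.

Let $P$ be critical with $f(P)>0$. Put $I:=\{l\mid\varphi_l(P)>0\}$, which is nonempty, and $\lambda_l:=w_l\varphi_l(P)$ for $l\in I$. The terms with $l\notin I$ attain their minimum at $P$ and do not contribute to the gradient. Logarithmic differentiation of the other terms gives

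$$\mathrm df(P)\xi=\sum_j\mathrm d\psi_{X_I,\lambda}(P_j)\xi_j.$$

So every $P_j$ is a critical point of $\psi_{X_I,\lambda}$. By Lemma 4.3, the vectors $P_jx_l$ with $l\in I$ are algebraic over $\mathbb K:=\mathbb Q(X_I,\lambda)$. Hence so are the numbers $w_l=\lambda_l/\varphi_l(P)$ for $l\in I$.

The field $\mathbb K_0:=\mathbb Q(X_I,w_I)$ has transcendence degree $(\beta n+1)|I|$, which is the number of generators of $\mathbb K$. It follows that $(X_I,\lambda)$ is free, and that $\mathbb K$ and $\mathbb K_0$ have the same algebraic closure in $\mathbb R$.

Suppose that some index $l'$ is not in $I$. Then $P_jx_{l'}=0$ for some $j$. For $l\in I$ we obtain $\operatorname{Re}\big((P_jx_l)^\dagger x_{l'}\big)=0$. This is a nontrivial linear relation among the real coordinates of $x_{l'}$, with coefficients algebraic over $\mathbb K_0$. It contradicts the freeness of $(X,w)$. Thus $I=\{1,\dots,L\}$, and $(X,\lambda)$ is free.

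With $\gamma_l:=\mathrm d\log\varphi_l(P)$, the Hessian form of $f$ is

$$\operatorname{Hess}f(\xi,\eta)=\sum_l\lambda_l\gamma_l(\xi)\gamma_l(\eta)+\sum_j\operatorname{Hess}\psi_{X,\lambda}(P_j)(\xi_j,\eta_j). \tag{4.2}$$

Let $\xi$ lie in its kernel. Lemma 2.2, applied to $f$ and the parameter $w_l$, gives $\gamma_l(\xi)=0$. By (4.2), each $\xi_j$ then lies in the kernel of the Hessian of $\psi_{X,\lambda}$ at $P_j$.

Since $(X,\lambda)$ is free, Lemma 2.2 also applies to $\psi_{X,\lambda}$. It shows that the derivative of

$$\nabla_{x_l}\psi_{X,\lambda}(\Pi)=2\lambda_l\frac{\Pi x_l}{\|\Pi x_l\|^2}$$

at $\Pi=P_j$ in direction $\xi_j$ vanishes. The inversion $v\mapsto v/\|v\|^2$ is a diffeomorphism, so $\xi_jx_l=0$.

For the reverse inclusion, note that the $j$th component of the gradient of $f$ is

$$\sum_lw_l\Big(\prod_{i\ne j}\|P_ix_l\|^2\Big)\Big(P_jx_l(x_l-P_jx_l)^\dagger+(x_l-P_jx_l)(P_jx_l)^\dagger\Big).$$

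It depends on $P$ only through the vectors $P_ix_l$. Its derivative therefore vanishes in every direction with $\xi_ix_l=0$ for all $i,l$.

(ii) We may assume that (i) holds and that any set of at most $n$ data points is linearly independent. Let $P$ be critical with $f_X(P)>0$, and let $\xi\in\ker\mathbf H$. Since $L\ge n-1$, part (i) gives $\operatorname{rank}\xi_j\le1$. But $\operatorname{rank}\xi_j=2\operatorname{rank}Z_j$ by (2.1), so $\xi=0$.

Now let $f_X(P)=0$. The spaces $\ker P_j$ cover the data, and $\ker P_j$ contains at most $d_j$ data points. As $L\ge\sum_jd_j$, equality holds. So each $x_l$ lies in exactly one space $\ker P_{j(l)}$, and the points in $\ker P_j$ form a basis of it. In this case

$$\operatorname{Hess}f_X(\xi,\xi)=2\sum_l\|\xi_{j(l)}x_l\|^2\prod_{i\ne j(l)}\|P_ix_l\|^2.$$

This form is positive definite, because $\xi_j$ is determined by its restriction to $\ker P_j$.

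(iii) If $L<\sum_jd_j$, divide the data into $r$ groups of sizes at most $d_j$, and choose $\ker P_j$ to contain the $j$th group. Some group has fewer than $d_j$ points, so the corresponding subspace can be varied continuously. All resulting points are zeros of $f_X$, hence global minimizers.

If $L\le n-2$, choose a two-dimensional subspace $Y$ orthogonal to the data. Then $f_X$ is invariant under simultaneous conjugation of the $P_j$ by linear isometries that fix $Y^\perp$ pointwise. Let $R$ be the one that acts as $-1$ on $Y$.

Consider the tuples $P$ that commute with $R$ and satisfy $\operatorname{rank}(P_1|_Y)=1$. Since $1\le m_1\le n-1$, they form a nonempty compact union of components of the fixed manifold of conjugation by $R$. The gradient of $f_X$ is tangent to this manifold. So a maximizer of the restriction is a critical point of $f_X$. Rotating $Y$ moves this critical point continuously. ∎

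**Remark 4.5.** Theorem 4.4 applies almost surely to any data set perturbed by noise with a joint density. Its proof uses the lengths of the $x_l$ as parameters. We make no claim in (i) or (ii) about data constrained to the unit sphere.

### 4.3. The Newton-like algorithm

By [5, Theorem 4.1], the Newton-like algorithm of that paper converges locally quadratically to each non-degenerate critical point. The results above verify this hypothesis generically in three situations:

(a) at all critical points, for matrices of any rank $k\ge k_*$;

(b) at all local maximizers in tensor approximation, provided that $m_j\le\prod_{i\ne j}m_i$ for all $j$;

(c) at all critical points in subspace clustering with $L\ge L_*$.

The bounds in (a) and (c) cannot be lowered.

## 5. Appendix

*Proof of Theorem 3.6* (iii). After a change of sign, $A=TT^\dagger$ with $T\in\mathbb C^{N\times k}$. Let $s$ be a maximizer in (3.1).

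We first claim that there are subspaces $Q_j\subset\mathbb C^{n_j}$ of dimension $s_j$, and subspaces $W_j'\subset\bigotimes_{i\ne j}Q_i\otimes\mathbb C^k$ of codimension $s_j$, with two properties:

(a) the projectors $\Pi_j$ onto $Q_j$ form a critical point of $\rho_A$ among tuples of projectors of ranks $s_j$;

(b) the component of $T$ with factor $Q_j^\perp$ in mode $j$ and factors $Q_i$ in the other modes lies in $Q_j^\perp\otimes W_j'$.

For $s=0$ this is trivial. Otherwise all $s_j\ge1$. For generic $T$, take a global maximizer among projectors of ranks $s_j$. It has type $s$ by Corollary 3.4, applied with $s$ in place of $m$, and (3.3) supplies $W_j'$. Both properties are closed conditions, so compactness of Grassmannians gives the claim for every $T$.

For nonempty $I\subset\{1,\dots,r\}$, put $F_I:=W_j'$ if $I=\{j\}$, and $F_I:=\bigotimes_{i\notin I}Q_i\otimes\mathbb C^k$ if $|I|\ge2$. The components of $T$ outside $\mathcal Q$ form an element of

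$$\mathcal D:=\bigoplus_{I\neq\emptyset}\Big(\bigotimes_{i\in I}Q_i^\perp\Big)\otimes F_I.$$

Let $\mathcal Y$ be the complex projective manifold of tuples $(V_j)$ of $c_j$-dimensional subspaces $V_j\subset Q_j^\perp$. Its complex dimension is $\sum_jh_jc_j$. Each $\tau\in\mathcal D$ defines an algebraic section of the vector bundle on $\mathcal Y$ with fibre

$$\bigoplus_{I\ne\emptyset}\Big(\bigotimes_{i\in I}Q_i^\perp/V_i\Big)\otimes F_I.$$

The rank of this bundle is the number in (3.5). Thus every component of the zero set of $\tau$ has complex dimension at least $e_k(s)=\nu_k$.

We show that this zero set is never empty. Up to linear isomorphism, the construction depends only on $m_j,n_j,s_j$ and $k$. We may therefore examine it for a model tensor whose only nonzero components are $S\in\mathcal M_s$ and the $B_j$ of Lemma 3.5. The associated section vanishes at the given $(V_j)$. Parametrize nearby subspaces as graphs of maps $-Z_j:V_j\to E_j$. The quotient maps are then $(e,v)\mapsto e+Z_jv$, so the derivative of the section is the surjective map $\Gamma:\mathcal Z\to\mathcal N_S$.

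By the implicit function theorem, all nearby $\tau$ have a zero. Since $\mathcal Y$ is projective, the set of $\tau$ having a zero is Zariski closed. It therefore equals $\mathcal D$.

Return to the original $T$. For a zero $(V_j)$ of its section, let $P_j$ be the projector with kernel $V_j$, and put $\boldsymbol\Pi:=\Pi_1\otimes\dots\otimes\Pi_r$. Then $\mathbf P-\boldsymbol\Pi$ is an orthogonal projector that annihilates $T$. Let $\boldsymbol\Theta(t)$ be any smooth curve of Kronecker products of unitary matrices with $\boldsymbol\Theta(0)=I$. Then

$$\|\mathbf P\boldsymbol\Theta(t)T\|^2=\|\boldsymbol\Pi\boldsymbol\Theta(t)T\|^2+\|(\mathbf P-\boldsymbol\Pi)\boldsymbol\Theta(t)T\|^2.$$

The first term on the right is stationary at $t=0$ by (a), and the second is $O(t^2)$. Hence $P$ is critical. Distinct zeros give distinct $P$, which proves (iii). ∎

*Proof of Proposition 3.7.* We use the following reduction. Let $1\le s_j\le m_j$ for all $j$, and suppose that $s_i>\sigma:=k\prod_{j\ne i}s_j$. Let $s'$ arise from $s$ by replacing $s_i$ with $\sigma$. Then $s'$ is $k$-admissible, because $s_j\le\sigma$ for $j\ne i$. Expanding (3.1) gives

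$$e_k(s)-e_k(s')=(s_i-\sigma)(m_i-s_i-c_i). \tag{5.1}$$

*Sign and monotonicity.* If $m$ is admissible, then $\nu_k\ge e_k(m)=0$. Otherwise (5.1) with $s=m$ gives $\nu_k>0$.

Let $s$ be $(k+1)$-admissible. If it is also $k$-admissible, then $e_{k+1}(s)\le e_k(s)\le\nu_k$. If not, all its entries are positive and the reduction applies, with $s_i-\sigma\le p:=\prod_{j\ne i}s_j$. Then

$$e_{k+1}(s)=e_k(s)-(M-ps_i)\le e_k(s')+p(m_i-s_i)-(M-ps_i)\le e_k(s').$$

Thus $\nu_{k+1}\le\nu_k$.

*The lower bound.* Suppose that $\nu_k=0$. Then $m$ is admissible, and the type $s=0$ gives $\sum_jm_jc_j\le kM$. If $m_j=1$, this already implies $m_j(n_j-1)\le kM$.

If $m_j\ge2$, let $s$ arise from $m$ by lowering $m_j$ by one, so that $e_k(s)=n_j-1-kM/m_j$. This $s$ can violate admissibility only in a mode $i\ne j$. There $s_i=m_i$, and the reduction increases $e_k$ by (5.1). In either case $e_k(s)\le0$. Hence $k\ge k_0$.

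*The upper bound.* Let $k=k_0+1$, and assume that $m_1$ is the largest $m_j$. For an admissible $s$, put

$$a:=\frac{m_1c_1}{kM},\qquad b:=\frac{m_1^2}{kM},\qquad x:=\frac{s_1}{m_1},\qquad y:=\prod_{j\ge2}\frac{s_j}{m_j}.$$

Admissibility gives $bx\le y$. The inequality $m_1(n_1-1)\le kM$ gives $b\le1$, and also $a+bx\le1$ when $x<1$. Moreover,

$$\sum_{j\ge2}m_j(m_j-1)\le m_1\sum_{j\ge2}(m_j-1)\le M.$$

Together with $\sum_jm_jc_j\le k_0M$, this yields $\sum_{j\ge2}m_j(n_j-1)\le(1-a)kM$. For $j\ge2$ we have $(m_j-s_j)(c_j+s_j)\le(1-y)m_j(n_j-1)$. Therefore

$$\frac{e_k(s)}{kM}\le(1-x)(a+bx)+(1-a)(1-y)-1+xy=(1-x)(bx-y)+a(y-x)=:g(y).$$

If $y\le x$, both terms of $g(y)$ are nonpositive. If $x<y\le1$, we use that $g$ is affine, with

$$g(x)=x(1-x)(b-1)\le0,\qquad g(1)=(1-x)(a+bx-1)\le0.$$

Hence $\nu_{k_0+1}=0$.

*Equal dimensions.* The type $s=0$ shows that $r(n-m)\le km^{r-1}$ is necessary for $\nu_k=0$. For $(r,k)=(2,1)$ we have $e_1(m-1,m-1)=2(n-m)-1>0$.

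Conversely, assume the inequality, with $r\ge2$ and $(r,k)\ne(2,1)$. Put $x_j:=s_j/m$ and $b:=1/(km^{r-2})$. Using $\prod_jx_j\le\frac1r\sum_jx_j^r$, we find

$$\frac{e_k(s)}{kM}\le\sum_j(1-x_j)\Big(\frac1r+bx_j\Big)-1+\prod_jx_j\le\sum_jx_j(1-x_j)\Big(b-\frac{1+x_j+\dots+x_j^{r-2}}r\Big).$$

For $m=1$ every term vanishes. For $m\ge2$ we have $b\le1/r$, except when $(r,m,k)=(3,2,1)$. In that case $x_j\in\{0,\tfrac12,1\}$, and again every term vanishes. Thus $\nu_k=0$. ∎
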